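\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{corollary}{\underline{Corollary}}[section]
\newtheorem{lemma}{\underline{Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\overline{\mathbb{E}}}
\newcommand{\bth}{\bm{\theta}}

\begin{document}

\title{A Short Convergence Proof for Over-the-Air Federated Learning with Long-Term Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (AirFL) loses part of each model update to deep fades. The AirFL-Mem protocol of Wen, Xing, and Simeone stores the lost entries for later transmission, and it converges at the rate of federated averaging (FedAvg) on smooth non-convex objectives. This paper gives a short, self-contained proof of their convergence theorem. In the analysis, each local gradient is shifted by a device-dependent offset that cancels at the server. A single identity then absorbs the errors due to curvature, local steps, and memory together, so that no client-drift lemma is needed. Under the same assumptions, the resulting bound is at most one quarter of the original one, and it holds for a wider range of learning rates.
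\end{abstract}

\section{Introduction}

In over-the-air federated learning (AirFL), devices transmit simultaneously and the wireless channel adds up their model updates. The signals are commonly aligned by truncated channel inversion, which drops every entry whose channel is too weak \cite{zhu}. Reference \cite{amiri} offered the dropped entries one more round in which to be sent. Wen, Xing, and Simeone \cite{wen} proposed AirFL-Mem, which keeps them until they are delivered. Their main theorem \cite[Theorem 4.1]{wen} shows that AirFL-Mem attains the $\mathcal{O}(1/\sqrt{T})$ rate of federated averaging (FedAvg) \cite{mcmahan} over $T$ rounds, with no error floor.

The proof sketched in \cite{wen} follows a virtual sequence of iterates and imports two estimates. One is the memory bound of \cite[Lemma 5]{basu}. The other is the client-drift lemma of \cite[Lemma 2]{yang} and \cite[Lemma 3]{reddi}, which bounds the distance traveled by the devices in terms of the global gradient. Each is proved by tuning and unrolling a recursion for squared norms. The drift lemma is applied to both the first-order and the second-order term of the descent inequality. Both applications return a multiple of the squared gradient that one is trying to bound, and removing these multiples leads to a cubic condition on the learning rate.

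Drift lemmas can also be obtained by solving an implicit inequality \cite{wang} or by induction \cite[Lemma D.10]{morishita}, but they remain a separate stage with its own step-size condition. For a related non-coherent protocol, reference \cite{nc} uses the same two imported estimates and shortens the rest by bounding the second-order term with the worst-case gradient norm. This adds an error that is linear in the learning rate even for exact gradients, and the same error appears in \cite{nc26}. That shortcut therefore does not recover the theorem of \cite{wen}.

The proof given here combines known tools. The virtual sequence is that of \cite{mania,stich,framework}, as in \cite{wen}. For identically distributed data, Zhou and Cong \cite{zhou} absorbed the effect of local steps into the negative squared norms of the local gradients. We carry their argument over to heterogeneous data by means of the gradient correction behind DANE \cite{dane} and SCAFFOLD \cite{scaffold}. In those methods the correction changes the algorithm, whereas here it appears only in the analysis. Finally, we bound the memory by the triangle inequality, a familiar argument of which a pathwise version can be found in \cite[Lemma 3]{bystrov}. The paper makes two contributions:
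\begin{itemize}
\item We prove the theorem of \cite{wen} without a drift lemma. There is no recursion over local steps, no use of orthogonality between different gradient errors, and no global gradient on the right-hand side of any final estimate. Only textbook inequalities are quoted.
\item The same proof reduces the bound by a factor of at least four, and it replaces the cubic condition on the learning rate with a weaker linear one.
\end{itemize}

Sec.~\ref{sec:model} sets up the model and Sec.~\ref{sec:mem} recalls AirFL-Mem. Sec.~\ref{sec:main} states the bound and deduces the theorem of \cite{wen}. Sec.~\ref{sec:concl} concludes, and the Appendix contains the complete proof.

\section{System Model and Preliminaries}\label{sec:model}

We use the model of \cite{wen}, in which devices $k\in[K]=\{1,\ldots,K\}$ share a fading multiple access channel to a server.

\subsection{Learning Protocol}

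Device $k$ has a loss function $f_k:\mathbb{R}^d\to\mathbb{R}$. The goal is to minimize $f=\frac1K\sum_k f_k$, whose infimum $f^*$ is finite. Training starts from a fixed model $\bth^{(0)}$. In round $t\in\{0,\ldots,T-1\}$, device $k$ sets $\bth_k^{(t,0)}=\bth^{(t)}$ and takes the steps
\begin{equation}\label{eq:local}
\bth_k^{(t,q+1)}=\bth_k^{(t,q)}-\eta\,\bm g_k^{(t,q)},\quad q=0,\ldots,Q-1.
\end{equation}
Here $\eta>0$ is the learning rate, and $\bm g_k^{(t,q)}=\hat\nabla f_k(\bth_k^{(t,q)})$ is a stochastic gradient computed on a fresh mini-batch. The resulting model difference is
\begin{equation}\label{eq:delta}
\bm\Delta_k^{(t)}=\bth^{(t)}-\bth_k^{(t,Q)}=\eta\sum_{q=0}^{Q-1}\bm g_k^{(t,q)}.
\end{equation}

\subsection{Communication Model}

In round $t$, device $k$ has a vector $\bm x_k^{(t)}\in\mathbb{R}^d$ to send. Its $j$-th entry sees the channel $\sqrt{\kappa_k}\,h_{k,j}^{(t)}$, with large-scale gain $\kappa_k>0$ and random fading $h_{k,j}^{(t)}$. Given a threshold $\epsilon_k>0$, the mask $\bm s_k^{(t)}\in\{0,1\}^d$ has $s_{k,j}^{(t)}=1$ exactly when $|h_{k,j}^{(t)}|^2\ge\epsilon_k$. These entries are sent after multiplication by $\sqrt{\rho^{(t)}}/(\sqrt{\kappa_k}\,h_{k,j}^{(t)})$, and the others are withheld. The server thus receives
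\begin{equation}
\bm y^{(t)}=\sqrt{\rho^{(t)}}\sum_{k=1}^K\bm s_k^{(t)}\odot\bm x_k^{(t)}+\bm n^{(t)},
\end{equation}
where $\odot$ is the entrywise product and $\bm n^{(t)}\sim\mathcal N(\bm 0,\sigma^2\bm I_d)$. It then broadcasts
\begin{equation}\label{eq:server}
\bth^{(t+1)}=\bth^{(t)}-\frac{\eta}{K\sqrt{\rho^{(t)}}}\,\bm y^{(t)}.
\end{equation}
The fading and the noise of a round are independent of each other, of that round's mini-batches, and of all earlier rounds.

The scaling factor $\rho^{(t)}$ is the largest number that meets the power constraints
\begin{equation}\label{eq:power}
\frac{\rho^{(t)}}{\kappa_k}\,\E\sum_{j:\,s_{k,j}^{(t)}=1}\frac{(x_{k,j}^{(t)})^2}{|h_{k,j}^{(t)}|^2}\le dP_k,\quad k\in[K],
\end{equation}
where the expectation is over all randomness.\footnote{This choice is implicit in \cite[Appendix D]{wen}. As there, only the bound \eqref{eq:rho} is used, so any deterministic $\rho^{(t)}$ satisfying \eqref{eq:rho} is also covered. If \eqref{eq:power} imposes no limit, read $1/\rho^{(t)}=0$.}

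\section{AirFL with Long-Term Memory}\label{sec:mem}

In AirFL-Mem \cite{wen}, device $k$ keeps a memory vector, initially $\bm m_k^{(0)}=\bm 0$. It adds the memory to its model difference and stores whatever the mask withholds:
\begin{align}
\bm x_k^{(t)}&=\big(\bm\Delta_k^{(t)}+\bm m_k^{(t)}\big)/\eta,\label{eq:x}\\
\bm m_k^{(t+1)}&=\big(\bm 1-\bm s_k^{(t)}\big)\odot\big(\bm\Delta_k^{(t)}+\bm m_k^{(t)}\big).\label{eq:m}
\end{align}
With the effective noise $\bm w^{(t)}=\eta\,\bm n^{(t)}/(K\sqrt{\rho^{(t)}})$, the update \eqref{eq:server} becomes
\begin{equation}\label{eq:update}
\bth^{(t+1)}=\bth^{(t)}-\frac1K\sum_{k=1}^K\big(\bm\Delta_k^{(t)}+\bm m_k^{(t)}-\bm m_k^{(t+1)}\big)-\bm w^{(t)}.
\end{equation}

\section{Convergence Analysis}\label{sec:main}

\subsection{Assumptions}

The four assumptions are those of \cite{wen}. Each holds for every device $k$ and, where relevant, for every $\bth\in\mathbb{R}^d$.

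\begin{assumption}[Smoothness]\label{as:smooth}
The gradient $\nabla f_k$ exists and is $L_k$-Lipschitz.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{as:sgd}
We have $\E\hat\nabla f_k(\bth)=\nabla f_k(\bth)$, as well as
\[
\E\|\hat\nabla f_k(\bth)-\nabla f_k(\bth)\|^2\le\sigma_l^2,\quad
\E\|\hat\nabla f_k(\bth)\|^2\le B_k^2.
\]
\end{assumption}

\begin{assumption}[Heterogeneity]\label{as:het}
We have $\|\nabla f_k(\bth)-\nabla f(\bth)\|^2\le\sigma_g^2$.
\end{assumption}

\begin{assumption}[Channels]\label{as:chan}
The coefficients $h_{k,j}^{(t)}$ are i.i.d. over $t$ and $j$, with transmission probability\footnote{Reference \cite{wen} defines $\lambda_k$ with a strict inequality, which can only make it smaller. The bounds below then hold a fortiori, since $C_\lambda$ and $\lambda\tilde C_\lambda=4/\lambda-3\lambda$ decrease in $\lambda$.} $\lambda_k=\Pr(|h_{k,j}^{(t)}|^2\ge\epsilon_k)>0$.
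\end{assumption}

\subsection{Convergence Bound}

Let $L=\max_kL_k$, $B=\max_kB_k$, $C_{\lambda}=4(1-\lambda^2)/\lambda^2$, and $\tilde C_{\lambda}=C_{\lambda}+1$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:chan} hold, and let $\eta QL\le1/3$. Then AirFL-Mem satisfies
\begin{align}
&\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bth^{(t)})\|^2\notag\\
&\quad\le\underbrace{\frac{2\,[f(\bth^{(0)})-f^*]}{\eta QT}}_{\text{initialization}}
+\underbrace{\frac2K\sum_{k=1}^K\eta^2B^2Q^2L^2C_{\lambda_k}}_{\text{memory}}\notag\\
&\qquad+\underbrace{\frac{2\eta L\sigma^2}{K^2}\max_{k\in[K]}\frac{\lambda_kB^2Q\tilde C_{\lambda_k}}{P_k\kappa_k\epsilon_k}}_{\text{channel noise}}\notag\\
&\qquad+\underbrace{2\eta QL\sigma_l^2+\eta^2Q^2L^2\sigma_g^2}_{\text{sampling and heterogeneity}}.\label{eq:main}
\end{align}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:thm}.
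\end{IEEEproof}

The main theorem of \cite{wen} follows, with its exact constants, by comparing coefficients.

\begin{corollary}[{\cite[Theorem 4.1]{wen}}]\label{cor:wen}
Let Assumptions \ref{as:smooth}--\ref{as:chan} hold, and let
\begin{equation}\label{eq:cubic}
45\eta^3L^3Q^3+30\eta^2Q^2L^2+\tfrac32\eta QL\le\tfrac18.
\end{equation}
Then the left-hand side of \eqref{eq:main} is at most
\begin{align}
&\frac{8\,[f(\bth^{(0)})-f^*]}{\eta QT}+\frac{12}K\sum_{k=1}^K\eta^2B^2Q^2L^2C_{\lambda_k}\notag\\
&\quad+\frac{8\eta L\sigma^2}{K^2}\max_{k\in[K]}\frac{\lambda_kB^2Q\tilde C_{\lambda_k}}{P_k\kappa_k\epsilon_k}+12\eta QL\sigma_l^2\notag\\
&\quad+(40\eta^2QL^2+60\eta^3Q^2L^3)(\sigma_l^2+6Q\sigma_g^2).\label{eq:old}
\end{align}
\end{corollary}
\begin{IEEEproof}
Condition \eqref{eq:cubic} forces $\eta QL\le1/12$, so Theorem \ref{thm:main} applies. The five terms of \eqref{eq:main} have coefficients $2,2,2,2,1$. They occur in \eqref{eq:old} with coefficients $8,12,8,12,240$, and the other terms of \eqref{eq:old} are non-negative.
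\end{IEEEproof}

In particular, the bound \eqref{eq:main} is at most one quarter of \eqref{eq:old}. The choice $\eta=1/(3QL\sqrt T)$ is admissible for every $T\ge1$ and gives the rate $\mathcal O(1/\sqrt T)$.

To see why no drift lemma is needed, recall that a descent argument rests on the identity
\[
2\langle\nabla f(\bth),\bm v\rangle=\|\nabla f(\bth)\|^2+\|\bm v\|^2-\|\bm v-\nabla f(\bth)\|^2,
\]
in which $\|\bm v\|^2$ is available for absorbing errors. If $\bm v$ is the average of the local gradients, then $\|\bm v\|^2$ does not directly control how far a single device moves, and a separate drift estimate is called for. If $\bm v$ is a single local gradient, as in \cite{zhou}, then heterogeneous data make the last term as large as $\sigma_g^2$, however small $\eta$ is. We take a single local gradient minus the offset $\nabla f_k(\bth)-\nabla f(\bth)$. The offsets sum to zero, so the server's update is unchanged. The last term is now of order $\eta^2$, while $\|\bm v\|^2$ still controls the motion of each device up to $\sigma_l^2$ and $\sigma_g^2$.

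\section{Conclusions}\label{sec:concl}

We have derived the convergence theorem for AirFL-Mem from one identity and one elementary lemma on the memory and the transmit power. The step that shortens the argument is a gradient correction made only in the analysis, which removes the client-drift lemma. The same proof yields smaller constants and admits larger learning rates.

\appendix

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

The fading and the power constraints enter only through the following lemma, which is proved in Appendix \ref{app:lem}.

\begin{lemma}[Memory and power]\label{lem:mem}
For all $t$ and $k$, we have
\begin{align}
\E\|\bm m_k^{(t)}\|^2&\le\eta^2B^2Q^2C_{\lambda_k},\label{eq:membound}\\
\frac{d}{\rho^{(t)}}&\le\max_{k\in[K]}\frac{2\lambda_kB^2Q^2\tilde C_{\lambda_k}}{P_k\kappa_k\epsilon_k}.\label{eq:rho}
\end{align}
\end{lemma}

Let $a=\eta QL$. Define the virtual iterate, the offsets, and the shifted gradients by
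\begin{align*}
\bm z^{(t)}&=\bth^{(t)}-\tfrac1K\textstyle\sum_k\bm m_k^{(t)},\\
\bm c_k^{(t)}&=\nabla f_k(\bth^{(t)})-\nabla f(\bth^{(t)}),\\
\bm v_k^{(t,q)}&=\nabla f_k(\bth_k^{(t,q)})-\bm c_k^{(t)}.
\end{align*}
Fix a round $t$, and write $\bth=\bth^{(t)}$ and $\bm z=\bm z^{(t)}$. Let $\Av=\frac1{KQ}\sum_{k,q}\E$ be the expectation averaged over devices and local steps. We omit indices under $\Av$, and we set $V=\Av\|\bm v\|^2$. All expectations below are finite, since Assumption \ref{as:sgd} gives $\|\nabla f_k\|\le B$ and the iterates are square integrable.

Given everything that precedes its mini-batch, $\bm g-\bm c$ has mean $\bm v$ and variance at most $\sigma_l^2$. Hence
\begin{equation}\label{eq:moments}
\begin{gathered}
\Av\langle\nabla f(\bm z),\bm g-\bm c\rangle=\Av\langle\nabla f(\bm z),\bm v\rangle,\\
\Av\|\bm g-\bm c\|^2\le V+\sigma_l^2.
\end{gathered}
\end{equation}
Expanding the square in $S_2$ verifies the identity
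\begin{multline}\label{eq:identity}
\E\|\nabla f(\bth)\|^2+V=\underbrace{2\Av\langle\nabla f(\bm z),\bm v\rangle}_{S_1}
+\underbrace{\Av\|\bm v-\nabla f(\bth)\|^2}_{S_2}\\
+\underbrace{2\Av\langle\nabla f(\bth)-\nabla f(\bm z),\bm v\rangle}_{S_3}.
\end{multline}
We bound the three terms, each at the cost of a fraction of $V$.

\emph{Descent.} By \eqref{eq:update}, \eqref{eq:delta}, and $\sum_k\bm c_k^{(t)}=\bm 0$, we have
\[
\bm z^{(t+1)}=\bm z-\eta Q\cdot\frac1{KQ}\sum_{k,q}\big(\bm g_k^{(t,q)}-\bm c_k^{(t)}\big)-\bm w^{(t)},
\]
where $\bm w^{(t)}$ has mean zero and is independent of the other terms on the right. Apply the smoothness inequality $f(\bm z+\bm u)\le f(\bm z)+\langle\nabla f(\bm z),\bm u\rangle+\frac L2\|\bm u\|^2$ to this step. Jensen's inequality for the average over $(k,q)$ and \eqref{eq:moments} then give
\begin{multline}\label{eq:S1}
S_1\le\frac{2\,\E[f(\bm z^{(t)})-f(\bm z^{(t+1)})]+L\,\E\|\bm w^{(t)}\|^2}{\eta Q}\\+a(V+\sigma_l^2).
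\end{multline}

\emph{Local steps.} The offset was chosen so that $\bm v_k^{(t,q)}-\nabla f(\bth)=\nabla f_k(\bth_k^{(t,q)})-\nabla f_k(\bth)$. By smoothness, \eqref{eq:local}, and the Cauchy--Schwarz inequality, the squared norm of this vector is at most $L^2\eta^2q\sum_{i=0}^{Q-1}\|\bm g_k^{(t,i)}\|^2$. The average of $q$ is less than $Q/2$, and $\|\bm g\|^2\le2\|\bm g-\bm c\|^2+2\sigma_g^2$ by Assumption \ref{as:het}. With \eqref{eq:moments}, we get
\begin{equation}\label{eq:S2}
S_2\le\tfrac12a^2\,\Av\|\bm g\|^2\le a^2(V+\sigma_l^2+\sigma_g^2).
\end{equation}

\emph{Memory.} The inequality $2\langle\bm u,\bm v\rangle\le2\|\bm u\|^2+\frac12\|\bm v\|^2$, smoothness, and Jensen's inequality give
\begin{equation}\label{eq:S3}
S_3\le2L^2\,\E\|\bth-\bm z\|^2+\tfrac12V\le2L^2\,\Av\|\bm m\|^2+\tfrac12V.
\end{equation}

Insert \eqref{eq:S1}--\eqref{eq:S3} into \eqref{eq:identity}. Since $a\le1/3$, the coefficient of $V$ on the right is $a+a^2+\frac12<1$, so $V$ can be dropped from both sides. Using also $a+a^2\le2a$, we obtain
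\begin{multline*}
\E\|\nabla f(\bth^{(t)})\|^2\le\frac{2\,\E[f(\bm z^{(t)})-f(\bm z^{(t+1)})]}{\eta Q}\\
+\frac{2L^2}K\sum_{k=1}^K\E\|\bm m_k^{(t)}\|^2+\frac{L\,\E\|\bm w^{(t)}\|^2}{\eta Q}+2a\sigma_l^2+a^2\sigma_g^2.
\end{multline*}
Now average over $t$. The first term telescopes, with $\bm z^{(0)}=\bth^{(0)}$ and $f(\bm z^{(T)})\ge f^*$. Since $\E\|\bm w^{(t)}\|^2=\eta^2\sigma^2d/(K^2\rho^{(t)})$, Lemma \ref{lem:mem} bounds the next two terms by the memory and channel-noise terms of \eqref{eq:main}. This proves the theorem.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:mem}}\label{app:lem}

Fix $k$, and let $r=\sqrt{1-\lambda_k}$ and $b=\eta QB$. We use the norm $\|\bm u\|_{\rm rms}=(\E\|\bm u\|^2)^{1/2}$. By \eqref{eq:delta}, Assumption \ref{as:sgd}, and the triangle inequality, $\|\bm\Delta_k^{(t)}\|_{\rm rms}\le b$. In \eqref{eq:m}, each entry is retained with probability $r^2$, independently of its value. Therefore
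\[
\|\bm m_k^{(t+1)}\|_{\rm rms}=r\|\bm\Delta_k^{(t)}+\bm m_k^{(t)}\|_{\rm rms}\le r\big(b+\|\bm m_k^{(t)}\|_{\rm rms}\big).
\]
Starting from zero, this sequence never exceeds the fixed point
\[
\frac{rb}{1-r}=\frac{r(1+r)b}{\lambda_k}\le\frac{2rb}{\lambda_k}\le b\sqrt{C_{\lambda_k}},
\]
which proves \eqref{eq:membound}.

By \eqref{eq:x} and \eqref{eq:membound}, $\E\|\bm x_k^{(t)}\|^2\le2b^2(1+C_{\lambda_k})/\eta^2=2B^2Q^2\tilde C_{\lambda_k}$. Each entry is sent with probability $\lambda_k$, independently of its value, and only when $|h_{k,j}^{(t)}|^2\ge\epsilon_k$. The left-hand side of \eqref{eq:power} is thus at most $2\rho^{(t)}\lambda_kB^2Q^2\tilde C_{\lambda_k}/(\kappa_k\epsilon_k)$. As $\rho^{(t)}$ is maximal, that left-hand side equals $dP_k$ for some $k$, which proves \eqref{eq:rho}.\hfill$\blacksquare$

\end{document}
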